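# Intersecting Wasserstein Balls by Interpolating along Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust least squares experts for domain adaptation can be generated from one Wasserstein-type ball around an interpolant of the source and target moments, or from the intersection of two balls around these moments. We ask whether intersecting can be replaced by interpolating. We show that it can, provided that one interpolates along a Schrödinger bridge. The worst-case loss of every linear predictor over the intersection lies between one and three times its loss under a single explicit Gaussian bridge marginal. This holds in every dimension, for all radii, and for singular covariance matrices. Ordinary least squares under this marginal is minimax up to the factor $1+\sqrt3/2$. Both constants are sharp, and no quadratic surrogate improves the first. In contrast, robustifying around the Wasserstein geodesic loses a factor of exact order $\kappa^{1/3}$ in the worst case, where $\kappa$ is the condition number of the source covariance matrix. Neither tuning nor convex aggregation removes this loss.

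## 1. Introduction

When labelled target data are scarce, a predictor must borrow information from a related source domain. How much to borrow is rarely known in advance. Taşkesen et al. (2021) therefore generate a family of robust least squares experts and aggregate them online. They propose two strategies. "Interpolate, then Robustify" (IR) hedges against one ball around a barycenter of the source and target moments. "Surround, then Intersect" (SI) hedges against the intersection of a source ball and a target ball.

Under the Wasserstein-type divergence the two strategies have different merits. An IR expert is a regularized regression on an explicit interpolant, and so it is easy to interpret. An SI expert directly encodes the belief that the test distribution is close to both datasets, but it is described only as the solution of a semidefinite program. On the five datasets of Taşkesen et al. (2021, Table 1), the reported losses of the two families differ by at most five percent. This suggests a question: *is intersecting merely a way of interpolating, and if so, along which curve?*

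We find that the answer is yes, up to a universal constant, but that the curve is not the geodesic used by IR. It is the Schrödinger bridge between the two domains. The difference of the radii determines the time on the bridge, and the overlap of the balls determines its noise level.

**Contributions.**

- We prove that the SI objective is within a factor 3 of the expected loss under one Gaussian bridge marginal, simultaneously for all predictors. The only assumption is that the balls intersect. The constant is optimal among all quadratic surrogates.
- We deduce that ordinary least squares under this marginal solves the SI problem up to the sharp factor $1+\sqrt3/2\approx1.87$.
- We determine the price of using the geodesic instead. An explicit IR expert is within a factor $6(1+\kappa^{1/3})$ of optimal. Conversely, already with two covariates, every convex combination of IR experts can be worse than optimal by a factor $\kappa^{1/3}/100$.

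Section 2 recalls the two strategies, and Section 3 defines the bridge expert. Sections 4 and 5 compare the SI strategy with the bridge and with the IR strategy, respectively. Section 6 shows that the restriction to two domains is necessary.

**Literature Review.** Intersections of Wasserstein balls have been studied by Awasthi et al. (2022), Selvi et al. (2024), Wang et al. (2024) and Rychener et al. (2024). Balls around barycenters and weighted sums of distances appear in Lau & Liu (2022).

In some geometries, intersecting is known to reduce exactly to interpolating. Kepplinger & Vidyashankar (2026) show this for Kullback-Leibler and Hellinger balls, and Liu et al. (2026) for Bregman-Wasserstein balls on the line. In these cases a weighted sum of divergences collapses to one divergence from a barycenter. No such identity holds in the multivariate Wasserstein geometry, which is our subject.

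The closest results in that geometry are the following. Rychener et al. (2024) show that barycenter-based models can be discontinuous in the data, while intersections are stable. Li & Wu (2026) establish inclusions between the competing ambiguity sets, and Wang et al. (2024) give generalization bounds for a surrogate set. Şen et al. (2026) derive upper bounds that are exact for quadratic losses and Gaussian centers. Their bounds are optimization problems over matrix multipliers, and they leave barycenter-based models outside their approximation hierarchy. To our knowledge, earlier work neither identifies a single distribution that represents the intersection for all predictors nor determines the approximation ratio of IR. The general theorem of John (1948) supplies a quadratic surrogate, but it is implicit and its factor equals the dimension.

The closed form of the Gaussian bridge is not ours. It is due to Janati et al. (2020), Mallasto et al. (2020) and del Barrio & Loubes (2020); see also Bunne et al. (2023). Our results give this object a robust interpretation.

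**Notation.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$-norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$. The relation $Z\sim\theta=(\mu,\Sigma)$ means that $Z$ has mean $\mu$ and covariance matrix $\Sigma$. We set $t_\lambda=\lambda(1-\lambda)$. The proofs are in the Appendix.

## 2. Problem Statement and Background

Let $X\in\mathbb R^d$ be a covariate, let $Y\in\mathbb R$ be a response, and put $p=d+1$. With $w_\beta=(\beta,-1)$, the predictor $\beta$ has expected square loss $w_\beta^\top(\Sigma+\mu\mu^\top)w_\beta$ when $(X,Y)\sim(\mu,\Sigma)$. The Wasserstein-type divergence between two moment pairs is
$$
\mathbb W(\theta\,\|\,\theta')=|\mu-\mu'|^2+\operatorname{Tr}\big[\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big].
$$
We are given source and target moments $\theta_{\rm S}=(\mu_{\rm S},\Sigma_{\rm S})$ and $\theta_{\rm T}=(\mu_{\rm T},\Sigma_{\rm T})$, and we set $\Delta=\mathbb W(\theta_{\rm S}\|\theta_{\rm T})$. The covariance matrices may be singular, as $\Sigma_{\rm T}$ always is when it is estimated from at most $p$ samples.

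Throughout, we fix $p\times p$ matrices $A$ and $B$ with
$$
AA^\top=\Sigma_{\rm S},\qquad BB^\top=\Sigma_{\rm T},\qquad A^\top B=D=\operatorname{diag}(s_1,\dots,s_p)\succeq0. \tag{1}
$$
For example, a singular value decomposition $\Sigma_{\rm S}^{1/2}\Sigma_{\rm T}^{1/2}=O_1DO_2^\top$ gives $A=\Sigma_{\rm S}^{1/2}O_1$ and $B=\Sigma_{\rm T}^{1/2}O_2$. In this notation, $\Delta=|\mu_{\rm S}-\mu_{\rm T}|^2+\operatorname{Tr}[\Sigma_{\rm S}+\Sigma_{\rm T}-2D]$.

**"Surround, then Intersect" Strategy.** For radii $\rho_{\rm S},\rho_{\rm T}\ge0$, define
$$
\mathbb U=\{\theta:\ \mathbb W(\theta\|\theta_{\rm S})\le\rho_{\rm S},\ \ \mathbb W(\theta\|\theta_{\rm T})\le\rho_{\rm T}\},\qquad
R(w)=\sup_{(\mu,\Sigma)\in\mathbb U}w^\top(\Sigma+\mu\mu^\top)w .
$$
We assume that $\mathbb U\neq\emptyset$. An SI expert attains $R^\star=\inf_\beta R(w_\beta)$. We omit the small eigenvalue floor that Taşkesen et al. (2021) add to $\mathbb U$ for numerical stability. Note that $\sqrt R$ is a seminorm, because it is a supremum of seminorms.

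**"Interpolate, then Robustify" Strategy.** For $\lambda\in[0,1]$, let
$$
\mu_\lambda=\lambda\mu_{\rm S}+(1-\lambda)\mu_{\rm T},\qquad A_\lambda=\lambda A+(1-\lambda)B,\qquad M_\lambda=\mu_\lambda\mu_\lambda^\top+A_\lambda A_\lambda^\top .
$$
The pair $(\mu_\lambda,A_\lambda A_\lambda^\top)$ is the displacement interpolant of McCann (1997), and it is the unique barycenter if $\Sigma_{\rm S}\succ0$. By Taşkesen et al. (2021, Proposition 4.4), an IR expert with parameters $(\lambda,\rho)$ minimizes $G_{\lambda,\rho}(w_\beta)$, where
$$
G_{\lambda,\rho}(w)=\Big(\sqrt{w^\top M_\lambda w}+\sqrt\rho\,|w|\Big)^2 .
$$

## 3. Predictor Generation via Schrödinger Bridges

The geodesic couples the two domains with perfect correlation along each of the $p$ directions in (1). The bridge weakens these correlations and adds isotropic noise.

**Definition 3.1 (Bridge moments).** For $\lambda\in[0,1]$ and $\rho\ge0$, let $K=\operatorname{diag}(k_1,\dots,k_p)$ with
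$$
k_i=\frac{2t_\lambda s_i}{\rho+\sqrt{\rho^2+4t_\lambda^2s_i^2}}\in[0,1],
$$
where $0/0=0$. Define
$$
N_{\lambda,\rho}=\mu_\lambda\mu_\lambda^\top+\lambda^2\Sigma_{\rm S}+(1-\lambda)^2\Sigma_{\rm T}+t_\lambda\big(AKB^\top+BKA^\top\big)+\rho I_p .
$$

To explain the name, suppose that both covariance matrices are nonsingular and that $\rho=t_\lambda\varepsilon>0$. Among the couplings $\pi$ of $\mathcal N(\theta_{\rm S})$ and $\mathcal N(\theta_{\rm T})$, the minimizer of
$$
\mathbb E_\pi|\xi_{\rm S}-\xi_{\rm T}|^2+2\varepsilon\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(\theta_{\rm S})\otimes\mathcal N(\theta_{\rm T})\big)
$$
is Gaussian with cross-covariance $AKB^\top$ (Janati et al., 2020). The Schrödinger bridge joins $\xi_{\rm T}$ to $\xi_{\rm S}$ by a Brownian bridge with variance rate $\varepsilon$. Its second moment matrix at time $\lambda$ is $N_{\lambda,\rho}$. Our proofs use only Definition 3.1.

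We select a point on a bridge by minimizing the *slack*
$$
\varrho(\lambda)=\lambda\rho_{\rm S}+(1-\lambda)\rho_{\rm T}-t_\lambda\Delta .
$$
Let $\lambda_\star$ minimize $\varrho$ over $[0,1]$, and put $\rho_\star=\varrho(\lambda_\star)$. If $\Delta>0$, then $\lambda_\star$ is the projection of $\frac12+\frac{\rho_{\rm T}-\rho_{\rm S}}{2\Delta}$ onto $[0,1]$.

**Proposition 3.2 (Parameter matching).** We have $\rho_\star\ge0$ and
$$
\varrho(\lambda)\ge\rho_\star+(\lambda-\lambda_\star)^2\Delta\qquad\forall\lambda\in[0,1]. \tag{2}
$$
Conversely, every pair $(\lambda_\star,\rho_\star)\in[0,1]\times\mathbb R_+$ arises from the radii $\rho_{\rm S}=(1-\lambda_\star)^2\Delta+\rho_\star$ and $\rho_{\rm T}=\lambda_\star^2\Delta+\rho_\star$.

**Definition 3.3 (Bridge expert).** Let $N=N_{\lambda_\star,\rho_\star}$. A bridge expert $\beta_{\rm B}$ is a minimizer of $w_\beta^\top Nw_\beta$, that is, a solution of the normal equations $N_{XX}\beta=N_{XY}$.

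## 4. "Surround, then Intersect" and the Bridge

Our main result shows that the single matrix $N$ describes the whole SI objective.

**Theorem 4.1 (Bridge representation).** For every $w\in\mathbb R^p$,
$$
w^\top Nw\ \le\ R(w)\ \le\ 3\,w^\top Nw. \tag{3}
$$
Moreover, $R(w)\ge w^\top M_{\lambda_\star}w+\rho_\star|w|^2$.

The left inequality is not a feasibility statement. The bridge adds noise of variance $\rho_\star$ in all $p$ directions, so it can lie far outside $\mathbb U$. We show that for each $w$ the adversary can reproduce the effect of the bridge by decorrelating the two domains in a suitable direction and then perturbing along $w$.

Since (3) is uniform in $w$, replacing $R$ by $w^\top Nw$ costs at most a factor 3 under arbitrary constraints or nonnegative penalties on $\beta$. For the unconstrained problem the factor is smaller.

**Theorem 4.2 (Near-optimality of the bridge expert).** Every bridge expert satisfies
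$$
R(w_{\beta_{\rm B}})\le\Big(1+\frac{\sqrt3}2\Big)R^\star .
$$

**Proposition 4.3 (Sharpness).** Let $d=2$.

1. For every $C<3$, there is an instance in which no symmetric matrix $Q$ satisfies $w^\top Qw\le R(w)\le C\,w^\top Qw$ for all $w$.
2. For every $C<1+\sqrt3/2$, there is an instance with $R(w_{\beta_{\rm B}})>CR^\star$.

By Proposition 3.2, these results can also be read in the other direction. Least squares on *any* marginal of a Gaussian Schrödinger bridge is nearly minimax over an explicit intersection of two balls. By Fact A.1 below, (3) also holds for the intersection of two type-2 Wasserstein balls of radii $\sqrt{\rho_{\rm S}}$ and $\sqrt{\rho_{\rm T}}$ around $\mathcal N(\theta_{\rm S})$ and $\mathcal N(\theta_{\rm T})$. The upper bound persists for arbitrary centers with these moments.

## 5. The Price of "Interpolate, then Robustify"

The geodesic commits to one coupling of the domains, even in directions where a very different coupling is almost as cheap. Theorem 4.1 allows us to quantify the resulting loss.

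**Theorem 5.1 (Upper bound).** Suppose that $\Sigma_{\rm S}\succ0$ has condition number at most $\kappa$. Then
$$
\tfrac12\,G_{\lambda_\star,\rho_\star}(w)\le R(w)\le3(1+\kappa^{1/3})\,G_{\lambda_\star,\rho_\star}(w)\qquad\forall w\in\mathbb R^p.
$$
Hence every IR expert $\beta$ with parameters $(\lambda_\star,\rho_\star)$ satisfies $R(w_\beta)\le6(1+\kappa^{1/3})R^\star$.

No assumption on $\Sigma_{\rm T}$ is needed. A well-conditioned source thus makes the two strategies equivalent up to a constant, however few target samples there are. The next theorem shows that the exponent $1/3$ cannot be improved, even with the whole IR family at one's disposal.

**Theorem 5.2 (Lower bound).** For every $\kappa>6$, there is an instance with $d=2$ in which $\Sigma_{\rm S}$ and $\Sigma_{\rm T}$ both have condition number at most $\kappa$, and there is a Gaussian distribution $\mathbb Q$ with moments in $\mathbb U$, such that
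$$
\mathbb E_{\mathbb Q}\big[(\beta^\top X-Y)^2\big]\ \ge\ \frac{\kappa^{1/3}}{100}\,R^\star>0
$$
for every $\beta$ in the convex hull of all IR experts with $\lambda\in[0,1]$ and $\rho\ge0$.

Suppose that the test samples are drawn independently from $\mathbb Q$. Any online rule that averages IR experts, with weights determined by past samples, then incurs this expected loss in every round. The expected loss of the bridge expert is at most $1.87R^\star$ per round.

## 6. Three Domains

One may hope that Theorem 4.1 extends to more domains, with a constant that depends only on their number. It does not.

**Proposition 6.1 (No surrogate for three balls).** Let $p$ be even and $\delta\in(0,1)$. There are three $\mathbb W$-balls with nonempty intersection whose worst-case loss $R$ has the following property. If $w^\top Qw\le R(w)\le C\,w^\top Qw$ for all $w$, then $C\ge(1-\delta)p/2$.

For three balls, the factor $p$ from John's theorem is therefore optimal up to a factor of two.

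**Concluding Remarks.** For the square loss, intersecting two Wasserstein-type balls amounts to entropic interpolation, up to sharp universal constants. Geodesic interpolation achieves the same only up to a factor of order $\kappa^{1/3}$, and we have not optimized the numerical constants in that comparison. Our guarantees concern the worst-case loss, not the excess risk. We have not evaluated the bridge experts on data.

## A. Appendix

### A.1. Proofs of Section 3

We use the following classical fact.

**Fact A.1 (Givens & Shortt, 1984; Gelbrich, 1990).** If $Z\sim\theta$ and $Z'\sim\theta'$, then $\|Z-Z'\|^2\ge\mathbb W(\theta\|\theta')$. For all $\theta$ and $\theta'$, equality holds for some jointly Gaussian pair.

Call $(g,h)$ a *standard pair* if $g\sim(0,I_p)$ and $h\sim(0,I_p)$, with arbitrary dependence between them. For such a pair, write
$$
\xi_{\rm S}=\mu_{\rm S}+Ag,\qquad\xi_{\rm T}=\mu_{\rm T}+Bh,\qquad\xi_\lambda=\lambda\xi_{\rm S}+(1-\lambda)\xi_{\rm T},
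$$
$$
c(g,h)=\mathbb E\big[(g-h)^\top D(g-h)\big].
$$
By (1), $\|\xi_{\rm S}-\xi_{\rm T}\|^2=\Delta+c(g,h)$. Expanding the squares therefore shows that every square-integrable $Z$ satisfies
$$
\lambda\big(\|Z-\xi_{\rm S}\|^2-\rho_{\rm S}\big)+(1-\lambda)\big(\|Z-\xi_{\rm T}\|^2-\rho_{\rm T}\big)
=\|Z-\xi_\lambda\|^2+t_\lambda c(g,h)-\varrho(\lambda). \tag{A.1}
$$
We call the triple $(Z,g,h)$ *$\lambda$-feasible* if this quantity is nonpositive.

**Lemma A.2 (Pooling the constraints).**

1. For every $\theta\in\mathbb U$, there is a triple with $Z\sim\theta$ that is $\lambda$-feasible for all $\lambda\in[0,1]$.
2. Fix $w\in\mathbb R^p$ and $L\in\mathbb R$. If for every $\lambda\in[0,1]$ some $\lambda$-feasible triple satisfies $\|w^\top Z\|^2\ge L$, then $R(w)\ge L$.

*Proof.* For the first claim, glue two optimal Gaussian couplings from Fact A.1 along their common marginal $Z\sim\theta$. This gives $\xi_k\sim\theta_k$ with $\|Z-\xi_k\|^2\le\rho_k$ for $k\in\{\rm S,T\}$. Put $g=A^+(\xi_{\rm S}-\mu_{\rm S})+(I_p-A^+A)g_0$, where $A^+$ is the pseudoinverse and $g_0$ is an independent standard Gaussian vector. Then $g\sim(0,I_p)$ and $\xi_{\rm S}=\mu_{\rm S}+Ag$. Construct $h$ likewise, and apply (A.1).

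For the second claim, let $\mathcal C$ be the set of all $(x_{\rm S},x_{\rm T})\in\mathbb R^2$ for which some triple satisfies $\|w^\top Z\|^2\ge L$ and $\|Z-\xi_k\|^2-\rho_k\le x_k$ for both $k$. All conditions on the triple are linear in the second moment matrix of $(1,Z,g,h)$. Every positive semidefinite matrix with leading entry 1 is a second moment matrix of this form. Hence $\mathcal C$ is convex. It is closed because these matrices stay bounded when $x_{\rm S}$ does. It is also nonempty and stable under increasing either coordinate.

If $0\notin\mathcal C$, strict separation thus gives $\lambda\in[0,1]$ with $\lambda x_{\rm S}+(1-\lambda)x_{\rm T}>0$ on $\mathcal C$. This contradicts the hypothesis. So $0\in\mathcal C$, and by Fact A.1 the moments of the corresponding $Z$ belong to $\mathbb U$. ∎

*Proof of Proposition 3.2.* Lemma A.2(1) and (A.1) give $\varrho\ge0$ on $[0,1]$. The function $\varrho$ is quadratic with leading coefficient $\Delta$, and optimality gives $\varrho'(\lambda_\star)(\lambda-\lambda_\star)\ge0$. This proves (2).

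For the stated radii, direct expansion gives $\varrho(\lambda)=\rho_\star+(\lambda-\lambda_\star)^2\Delta$. The set $\mathbb U$ is nonempty because it contains the moments of $\xi_{\lambda_\star}$ for $g=h$. ∎

### A.2. Proofs of Section 4

Write $\rho=\rho_\star$ and $t=t_{\lambda_\star}$, and let $k_i$ be the correlations that define $N$. They solve $\rho k_i=ts_i(1-k_i^2)$. In particular,
$$
2ts_i(1-k_i)=\frac{2\rho k_i}{1+k_i}\le\rho. \tag{A.2}
$$
For a fixed $w$, put $a=A^\top w$, $b=B^\top w$ and $\sigma_\lambda=(w^\top M_\lambda w)^{1/2}$, and abbreviate $\sigma=\sigma_{\lambda_\star}$. Then
$$
w^\top Nw=\sigma^2+\rho|w|^2+H,\qquad H=-2t\sum_{i=1}^p(1-k_i)a_ib_i. \tag{A.3}
$$

**Lemma A.3 (Domination).** Every $\lambda_\star$-feasible triple satisfies $\|w^\top Z\|^2\le3\,w^\top Nw$.

*Proof.* Assume first that $\rho>0$, so that every $k_i<1$. Let $U=Z-\xi_{\lambda_\star}$, $\alpha=\lambda_\star a$ and $\gamma=(1-\lambda_\star)b$. Then
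$$
w^\top Nw=(w^\top\mu_{\lambda_\star})^2+\sum_i(\alpha_i^2+2k_i\alpha_i\gamma_i+\gamma_i^2)+\rho|w|^2. \tag{A.4}
$$
Take any scalar random variable $\zeta$ with $\|\zeta\|=1$, and set $x=\mathbb E[\zeta g]$, $y=\mathbb E[\zeta h]$ and $u=\mathbb E[\zeta U]$. We have
$$
\mathbb E[\zeta\,w^\top Z]=(w^\top\mu_{\lambda_\star})\,\mathbb E\zeta+\alpha^\top x+\gamma^\top y+w^\top u .
$$
The Cauchy-Schwarz inequality for the block diagonal form in (A.4) gives $(\mathbb E[\zeta\,w^\top Z])^2\le\Phi\cdot w^\top Nw$, where
$$
\Phi=(\mathbb E\zeta)^2+\sum_i\frac{x_i^2-2k_ix_iy_i+y_i^2}{1-k_i^2}+\frac{|u|^2}\rho .
$$
Since $k_i/(1-k_i^2)=ts_i/\rho$, we can rewrite this as
$$
\Phi=\Big[(\mathbb E\zeta)^2+\sum_i\frac{x_i^2+y_i^2}{1+k_i}\Big]+\frac{t\sum_is_i(x_i-y_i)^2+|u|^2}{\rho}.
$$
Bessel's inequality gives $(\mathbb E\zeta)^2+|x|^2\le1$ and $|y|^2\le1$, so the bracket is at most 2. Next, $(x_i-y_i)^2\le\mathbb E(g_i-h_i)^2$ and $|u|\le\|U\|$. The numerator of the last term is therefore at most $t\,c(g,h)+\|U\|^2\le\rho$. Thus $\Phi\le3$, and the claim follows by maximizing over $\zeta$.

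If $\rho=0$, the same argument applies with $N_{\lambda_\star,\rho'}$ for every $\rho'>0$. These matrices converge to $N$ as $\rho'\downarrow0$. ∎

The next lemma concentrates the gain $H$, which the bridge collects from all directions, into one direction.

**Lemma A.4 (One direction suffices).** If $H>0$, there is a vector $v$ with
$$
|v|\le1,\qquad-2t\,(a^\top v)(b^\top v)\ge H,\qquad2t\,v^\top Dv\le\rho .
$$

*Proof.* Let $\Theta=(I_p-K)^{1/2}$ and $F=-t\,\Theta(ab^\top+ba^\top)\Theta$, so that $\operatorname{Tr}F=H$. The quadratic form of $F$ vanishes on the hyperplane orthogonal to $\Theta a$. Hence $F$ has at most one positive eigenvalue, and its largest eigenvalue is at least $H$. Let $q$ be a corresponding unit eigenvector and put $v=\Theta q$. The first two properties are immediate, and the third follows from (A.2). ∎

*Proof of Theorem 4.1.* The upper bound follows from Lemmas A.2(1) and A.3.

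For the lower bounds, normalize $|w|=1$ and fix $\lambda\in[0,1]$. By (A.3) and Lemma A.2(2), it suffices to construct a $\lambda$-feasible triple with
$$
\|w^\top Z\|^2\ge\sigma^2+\rho+\max\{H,0\}. \tag{A.5}
$$

Put $r=|\lambda-\lambda_\star|\sqrt\Delta$, so that $\varrho(\lambda)\ge\rho+r^2$ by (2). For every standard pair,
$$
\xi_\lambda-\xi_{\lambda_\star}=(\lambda-\lambda_\star)(\xi_{\rm S}-\xi_{\rm T}). \tag{A.6}
$$
When $g=h$, we have $\|w^\top\xi_\lambda\|=\sigma_\lambda$ and $\|w^\top(\xi_{\rm S}-\xi_{\rm T})\|^2\le\Delta$. Hence $\sigma_\lambda+r\ge\sigma$.

Suppose that a standard pair satisfies $t_\lambda c(g,h)\le f\rho$ for some $f\in[0,1]$. Let $\zeta=w^\top\xi_\lambda/\|w^\top\xi_\lambda\|$, or $\zeta=1$ if the denominator vanishes. Then
$$
Z=\xi_\lambda+\sqrt{r^2+(1-f)\rho}\;\zeta w
$$
completes the pair to a $\lambda$-feasible triple, and
$$
\|w^\top Z\|=\|w^\top\xi_\lambda\|+\sqrt{r^2+(1-f)\rho}. \tag{A.7}
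$$
We bound (A.7) from below using the triangle inequality in $\mathbb R^2$.

If $H\le0$, take $g=h$ and $f=0$. This gives $\|w^\top Z\|^2\ge(\sigma_\lambda+r)^2+\rho\ge\sigma^2+\rho$, as required.

Now let $H>0$, which forces $t>0$. Take $v$ from Lemma A.4 and put $\tau=t_\lambda/t$. For $\eta\in[0,1]$, the matrix $I_p-2\eta vv^\top$ is a contraction. It is therefore the cross-covariance of a Gaussian standard pair. This pair satisfies
$$
\begin{aligned}
t_\lambda c(g,h)&=4\eta t_\lambda\,v^\top Dv\le2\eta\tau\rho,\\
\|w^\top\xi_\lambda\|^2&=\sigma_\lambda^2-4\eta t_\lambda(a^\top v)(b^\top v)\ge\sigma_\lambda^2+2\eta\tau H.
\end{aligned}\tag{A.8}
$$

*Case 1: $2\tau\ge H/(H+\rho)$.* Choose $\eta$ so that $f=2\eta\tau$ equals $H/(H+\rho)$. By (A.7) and (A.8),
$$
\begin{aligned}
\|w^\top Z\|^2&\ge\Big(\sqrt{\sigma_\lambda^2+fH}+\sqrt{r^2+(1-f)\rho}\Big)^2\\
&\ge(\sigma_\lambda+r)^2+\Big(\sqrt{fH}+\sqrt{(1-f)\rho}\Big)^2\ \ge\ \sigma^2+H+\rho .
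\end{aligned}
$$

*Case 2: $2\tau<H/(H+\rho)$.* Choose $\eta=1$ and $f=2\tau<1$. The second line of (A.8), applied at $\lambda_\star$, gives $\|w^\top\xi_{\lambda_\star}\|^2\ge\sigma^2+2H$. Compared with the pair $g=h$, the quantity $\|w^\top(\xi_{\rm S}-\xi_{\rm T})\|^2$ changes by $4(a^\top v)(b^\top v)<0$, so it is still at most $\Delta$. By (A.6),
$$
\|w^\top\xi_\lambda\|+r\ge\sqrt{\sigma^2+2H}.
$$
Since $2\tau\rho\le H$ in this case, (A.7) yields
$$
\|w^\top Z\|^2\ge\big(\|w^\top\xi_\lambda\|+r\big)^2+(1-2\tau)\rho\ge\sigma^2+2H+\rho-2\tau\rho\ge\sigma^2+H+\rho .
$$
Thus (A.5) holds in all cases. ∎

*Proof of Theorem 4.2.* Let $w_0=w_{\beta_{\rm B}}$, and let $w=w_\beta$ for an arbitrary $\beta$. The normal equations give $w_0^\top N(w-w_0)=0$. The reflected point $\bar w=2w_0-w$ therefore satisfies $\bar w^\top N\bar w=w^\top Nw$, and (3) implies $R(\bar w)\le3R(w)$. Since $\sqrt R$ is a seminorm,
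$$
\sqrt{R(w_0)}\le\tfrac12\sqrt{R(w)}+\tfrac12\sqrt{R(\bar w)}\le\frac{1+\sqrt3}2\sqrt{R(w)}.
$$
Square this inequality and minimize over $\beta$. ∎

The next lemma is the standard argument that $\ell_1^n$ is far from Euclidean.

**Lemma A.5 (Averaging over signs).** Suppose that $c_1|z|_1^2\le F(z)\le c_2|z|_1^2$ on $\mathbb R^n$, where $c_1>0$. If a quadratic form $q$ satisfies $q\le F\le Cq$ with $C>0$, then $C\ge nc_1/c_2$.

*Proof.* The average of $q$ over $\{\pm1\}^n$ equals the sum of its values at the $n$ coordinate vectors. Hence $c_1n^2\le Cnc_2$. ∎

*Proof of Proposition 4.3.* Let $e_1,e_2,e_3$ be an orthonormal basis of $\mathbb R^3$, and let $\rho>0$. Take zero means, $\Sigma_{\rm S}=e_1e_1^\top$, $\Sigma_{\rm T}=e_2e_2^\top$ and $\rho_{\rm S}=\rho_{\rm T}=\frac12+\rho$. Then $\Delta=2$, $D=0$, $\lambda_\star=\frac12$ and $\rho_\star=\rho$. In the coordinates
$$
z=\big(\tfrac12e_1^\top w,\ \tfrac12e_2^\top w,\ \sqrt\rho\,e_3^\top w\big)
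$$
we have $w^\top Nw=|z|^2+4\rho(z_1^2+z_2^2)$. We claim that
$$
|z|_1\le\sqrt{R(w)}\le(1+2\sqrt\rho)\,|z|_1. \tag{A.9}
$$
Every $\frac12$-feasible triple satisfies $\|w^\top Z\|\le|z_1|+|z_2|+\sqrt\rho\,|w|$, which gives the upper bound. For the lower bound, let $\epsilon_i\in\{\pm1\}$ be the sign of $z_i$, let $\zeta$ be standard normal, and put
$$
Z=\zeta\big(\tfrac12\epsilon_1e_1+\tfrac12\epsilon_2e_2+\sqrt\rho\,\epsilon_3e_3\big).
$$
Its squared distance to each of $\zeta\epsilon_1e_1\sim\theta_{\rm S}$ and $\zeta\epsilon_2e_2\sim\theta_{\rm T}$ is $\frac12+\rho$. So its moments lie in $\mathbb U$, and $\|w^\top Z\|=|z|_1$. The first claim now follows from Lemma A.5 as $\rho\downarrow0$.

For the second claim, let $\nu=\big(1,\frac{\sqrt3-1}2,\frac{\sqrt3-1}2\big)$. Choose the basis so that $\frac12\nu_1e_1+\frac12\nu_2e_2+\sqrt\rho\,\nu_3e_3$ points along the negative response axis. The vectors $w_\beta$ then form a plane on which $\nu^\top z$ is a positive constant. By homogeneity we may take this constant to be 1.

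As $\rho\downarrow0$, the bridge expert converges in these coordinates to $\nu/|\nu|^2$. The $\ell_1$-norm of this point is $\sqrt3/(3-\sqrt3)=(1+\sqrt3)/2$. The plane also contains $(1,0,0)$, whose $\ell_1$-norm is 1. The claim follows from (A.9). ∎

### A.3. Proofs of Section 5

We keep the notation of Section A.2.

**Lemma A.6 (Cube-root inequality).** If $\Sigma_{\rm S}\succ0$ has condition number at most $\kappa$, then $H\le\kappa^{1/3}(\sigma^2+\rho|w|^2)$.

*Proof.* We may assume that $H>0$, so that $0<\lambda_\star<1$. Let $u=A^{-1}w$. By (1),
$$
b=Du,\qquad a^\top u=|w|^2\ge0,\qquad|a|\,|u|\le\sqrt\kappa\,|w|^2 .
$$
Put $\alpha=\lambda_\star a$ and $\gamma=(1-\lambda_\star)b$, so that $|\alpha+\gamma|\le\sigma$. Let $\mathcal I=\{i:a_iu_i<0\}$. Since $\alpha_i\gamma_i=ts_ia_iu_i$, this product is nonpositive on $\mathcal I$ and nonnegative elsewhere. Consequently,
$$
H\le2\sum_{i\in\mathcal I}(1-k_i)(-\alpha_i\gamma_i).
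$$
We estimate this sum in two ways. First, using $1-k_i\le1$,
$$
H\le2\sum_{i\in\mathcal I}\big(\alpha_i^2-\alpha_i(\alpha_i+\gamma_i)\big)\le2|\alpha|^2+2|\alpha|\sigma. \tag{A.10}
$$
Second, $|\alpha_i|\le|\alpha_i+\gamma_i|$ for $i\notin\mathcal I$. Together with (A.2) and $a^\top u\ge0$, this gives
$$
H\le\rho\sum_{i\in\mathcal I}(-a_iu_i)\le\rho\sum_{i\notin\mathcal I}a_iu_i\le\frac{\rho\,\sigma|u|}{\lambda_\star}.
$$
With $\omega=\rho|w|^2$, it follows that
$$
H|\alpha|\le\sqrt\kappa\,\sigma\omega. \tag{A.11}
$$
Multiply (A.10) by $H^2$ and apply (A.11). With $E=\sigma^2+\omega$, the inequality of arithmetic and geometric means gives
$$
H^3\le2\kappa\sigma^2\omega^2+2\sqrt\kappa\,\sigma^2\omega H\le\tfrac8{27}\kappa E^3+\tfrac12\kappa^{2/3}E^2H .
$$
If $H>\kappa^{1/3}E$, the right side is at most $(\frac8{27}+\frac12)H^3<H^3$, which is a contradiction. ∎

*Proof of Theorem 5.1.* Let $E=\sigma^2+\rho|w|^2$. Theorem 4.1, (A.3) and Lemma A.6 give $E\le R(w)\le3(1+\kappa^{1/3})E$. Also, $E\le G_{\lambda_\star,\rho_\star}(w)\le2E$. These inequalities imply the two-sided bound. For an IR expert $\beta$ and any $\beta'$, we conclude that
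$$
R(w_\beta)\le3(1+\kappa^{1/3})\,G_{\lambda_\star,\rho_\star}(w_{\beta'})\le6(1+\kappa^{1/3})R(w_{\beta'}).\qquad∎
$$

*Proof of Theorem 5.2.* We work in an orthonormal basis $e_1,e_2,e_3$ in which the unit vector of the response axis is $-(e_2+e_3)/\sqrt2$. After division by $\sqrt2$, which does not affect ratios of losses, the vectors $w_\beta$ form the plane $w_2+w_3=1$.

*The instance.* Let $m=(6/\kappa)^{1/6}<1$ and $v=\sqrt{1-m^2}$. Take zero means, the radii $\rho_{\rm S}=\rho_{\rm T}=1+m^2$, and
$$
A=\begin{pmatrix}1&vm&0\\v&m&0\\0&0&m\end{pmatrix},\qquad
B=\begin{pmatrix}1&-vm&0\\-v&m&0\\0&0&m\end{pmatrix}.
$$
Then $A^\top B=\operatorname{diag}(m^2,m^4,m^2)$, so (1) holds. We find $\Delta=4(1-m^4)$, $\lambda_\star=\frac12$ and $\rho_\star=m^2+m^4$.

The leading $2\times2$ block of either covariance matrix has trace $(2-m^2)(1+m^2)\in[2,\frac94]$ and determinant $m^6$. The eigenvalues of either matrix are thus $\ell$, $m^2$ and $m^6/\ell$ for some $\ell\in[1,\frac94]$. Both condition numbers equal $\ell^2/m^6\le\kappa$.

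*The optimal value is small.* Every $\frac12$-feasible triple satisfies $\|e_3^\top Z\|\le m+\sqrt{\rho_\star}$. Hence $R(e_3)\le(1+\sqrt2)^2m^2<6m^2$. The optimal value is positive because $R(w)\ge\rho_\star|w|^2$.

*Every IR expert has $w_2\ge\frac13$.* Fix any $\lambda\in[0,1]$ and any radius $\rho'\ge0$, and put $u=(2\lambda-1)v\in(-1,1)$. Then
$$
w^\top M_\lambda w=(w_1+uw_2)^2+m^2(uw_1+w_2)^2+m^2w_3^2,
$$
which is positive definite. Comparing first-order conditions shows that the minimizer $\hat w$ of $G_{\lambda,\rho'}$ on the plane also minimizes $w^\top(M_\lambda+\eta I_3)w$ there, where $\eta=\sqrt{\rho'}\,(\hat w^\top M_\lambda\hat w)^{1/2}/|\hat w|$.

Minimizing this quadratic over $w_1$ leaves $Pw_2^2+(m^2+\eta)w_3^2$ for some $P>0$. The choice $w_1=-uw_2$ shows that
$$
P\le m^2(1-u^2)^2+\eta(1+u^2)\le2(m^2+\eta).
$$
Therefore $\hat w_2=(m^2+\eta)/(P+m^2+\eta)\ge\frac13$. This inequality is preserved under convex combinations.

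*The test distribution.* Let $\mathbb Q=\mathcal N(0,\operatorname{diag}(0,1,m^2))$. Setting the first row of $A$ to zero gives a factor of this covariance matrix, and the same is true of $B$. In either case the change has squared Frobenius norm $1+v^2m^2\le1+m^2$. By Fact A.1, the moments of $\mathbb Q$ lie in $\mathbb U$.

Under $\mathbb Q$, every convex combination of IR experts has loss at least $w_2^2\ge\frac19$. The ratio of this loss to the optimal value is at least
$$
\frac1{54m^2}=\frac{(\kappa/6)^{1/3}}{54}\ge\frac{\kappa^{1/3}}{100}.\qquad∎
$$

### A.4. Proof of Section 6

Three lines at $120^\circ$ are known to produce non-unique barycenters; see Gunasingam et al. (2026). We use a block version of this configuration.

*Proof of Proposition 6.1.* Write $p=2n$. Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. The orthogonal projections $P_k=v_kv_k^\top\otimes I_n$ sum to $\frac32I_p$. Put
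$$
L=\frac n{\sqrt\delta},\qquad\Lambda=L\operatorname{diag}(1,\dots,n),\qquad
\Gamma=\begin{pmatrix}I_n&\Lambda\\\Lambda&\Lambda^2+I_n\end{pmatrix}.
$$
Consider the three balls with centers $(0,4P_k\Gamma P_k)$ and common radius $\operatorname{Tr}\Gamma$. We claim that their intersection consists exactly of the pairs $(0,\Sigma)$ with $\Sigma\succeq0$ and $P_k\Sigma P_k=P_k\Gamma P_k$ for all $k$.

If $Z$ has such moments, then $2P_kZ$ has the moments of the $k$-th center. Since $I_p-2P_k$ is orthogonal, $\|Z-2P_kZ\|^2=\operatorname{Tr}\Sigma=\operatorname{Tr}\Gamma$. So these pairs lie in the intersection.

Conversely, take a point of the intersection, and glue optimal couplings $(Z,\xi_k)$ with the three centers. Each $\xi_k$ lies in the range of $P_k$, and $\sum_k\|\xi_k\|^2=6\operatorname{Tr}\Gamma$. Expanding the squares gives
$$
\frac13\sum_k\|Z-\xi_k\|^2=\operatorname{Tr}\Gamma+\frac16\sum_k\|2P_kZ-\xi_k\|^2 .
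$$
The left side is at most $\operatorname{Tr}\Gamma$. Hence $\xi_k=2P_kZ$ for all $k$, which proves the claim.

The matrices $v_kv_k^\top$ span the symmetric $2\times2$ matrices. The admissible covariance matrices are therefore the positive semidefinite matrices of the form
$$
\Sigma=\Gamma+\begin{pmatrix}0&J\\J^\top&0\end{pmatrix},\qquad J^\top=-J .
$$
Write $Z=(Z_1,Z_2)$. The vector $V=Z_2-\Lambda Z_1$ has covariance matrix $\Omega=I_n-\Lambda J+J\Lambda$, whose diagonal entries are 1. By a Schur complement, $\Sigma\succeq0$ if and only if $\Omega\succeq J^\top J$. For $w=(-\Lambda z,z)$ we have $w^\top Z=z^\top V$, and so $R(w)\le|z|_1^2$.

Now let $\epsilon\in\{\pm1\}^n$ be the sign vector of $z$, and set
$$
J_{ij}=\frac{(1-\delta)\,\epsilon_i\epsilon_j}{L(j-i)}\qquad(i\ne j).
$$
Then $\Omega=(1-\delta)\epsilon\epsilon^\top+\delta I_n$ and $J^\top J\preceq(n/L)^2I_n=\delta I_n$. This choice is admissible, and it gives $R(w)\ge(1-\delta)|z|_1^2$. Lemma A.5 yields $C\ge(1-\delta)n$. ∎
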